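# How Many Datasets Does a Leaderboard Need? A Constant-Factor Answer for Lipschitz Rankings of Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Large benchmarks are often replaced by a few datasets chosen from their features, in the hope that similar datasets rank models similarly. We take this as a hypothesis: the Spearman distance between the rankings on two datasets is at most the distance between their representations. For every representation, we determine up to universal constants how many datasets are needed, in the worst case, to recover the mean ranks to accuracy $\varepsilon$. The answer is a geometric quantity that a convex program approximates within a constant factor. It also governs Kendall and Spearman agreement with the full leaderboard when the mean ranks are not crowded.

The lower bound covers all adaptive randomized procedures. It assumes at least $C\log(2n)/\min(\varepsilon,d_{\min})^2$ models, where $n$ is the number of datasets and $d_{\min}$ is their smallest positive distance. The upper bound is attained by a weighted random subset drawn before any model is run. For Euclidean features, we also find the largest possible gap between the optimum and the budget prescribed by clustering.

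## 1 Introduction

Models are commonly compared by their mean rank over a collection of datasets. Running every model on every dataset is expensive, so one would like to reproduce the comparison from a small part of the collection.

Gusev and Zaytsev [1] study this task when datasets must be chosen from a priori representations. They compare farthest-first traversal, clustering and optimal design with random selection. The gains are substantial in time series and language benchmarks and small in recommender systems, which they attribute largely to the representation. Their theory bounds pointwise prediction and comparison errors by a covering radius. It gives no lower bound, so it cannot tell a weak representation from a weak selection rule.

This leaves a basic question: **if rankings do vary smoothly with a given representation, how many datasets does the best possible procedure need?** We answer it for every finite metric, without assumptions on dimension or cluster structure. We make three contributions.

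- **A formula for the optimal budget.** With sufficiently many models, the minimax number of datasets is within universal constant factors of an *effective size* $N(\varepsilon)$ (Theorem 1). This holds for rank MAE and, for uncrowded leaderboards, for Kendall and Spearman correlation. Under these conditions, adapting to observed scores saves at most a constant factor.
- **A selector that attains it.** The selector uses nonnegative weights and is unbiased for any number of models. If the representation is misleading, its error remains within a constant factor of independent uniform sampling (Theorem 2).
- **The cost of the usual strategies.** For many models, a fixed subset of $k$ datasets has worst-case error $\Omega(\sqrt k)$ times that of our selector with $O(k)$ datasets (Proposition 3). For features in $\mathbb R^p$, the budget prescribed by clustering exceeds $N$ by a factor $O(\min\{p,\log 2N\})$, and this order is attained (Theorem 4).

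The results are theoretical. Their constants are large and have not been optimized.

## 2 Related Work

Much of the work on benchmark reduction selects tasks using the scores of previously evaluated models [2, 3]. We follow [1] in assuming only a geometry on the datasets. Similar hypotheses appear in training-data selection. Sener and Savarese [4] use $k$-center, and Axiotis et al. [5] combine clustering with sensitivity sampling. Their guarantees are upper bounds in terms of clustering costs.

Estimating mean ranks is a quadrature problem for a vector-valued Lipschitz map. On a cube, optimal randomized rates go back to Bakhvalov [6], and Heinrich and Hinrichs [7] treat vector values. The closest result for general measures is due to Dereich, Müller-Gronbach and Ritter [8]. For scalar Lipschitz functions, they identify the deterministic error with the quantization error. They also bound the randomized error on both sides by quantization numbers. Those bounds match for regular finite-dimensional measures and leave a gap in general. We know of no earlier constant-factor characterization of Hilbert-valued Lipschitz quadrature on every finite metric space. Our proof needs vector values and does not close the scalar gap in [8]. The conclusion about adaptivity is not automatic, since it fails for other convex classes of integrands [9].

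Our lower bound uses a sum of squares that vanishes on the evaluated points. This idea comes from the Schur-product technique of Vybíral, developed in [10, 11] for deterministic quadrature in reproducing kernel spaces. We combine it with a change of position in the spirit of Lewis [12], restricted to contractions. This makes it applicable to every metric, and a further construction transfers it to rankings and adaptive procedures.

The upper bound uses ridge degrees of freedom, familiar from kernel quadrature [13]. Its rounding step adapts the cube method [14] and sub-isotropic rounding [15]. The comparison with clustering uses the radii of Mettu and Plaxton [16].

## 3 Problem Definition

**Benchmark setting.** Let $\mathcal D$ be a pool of $n$ datasets, and write $\operatorname{avg}_x$ for the average over $x\in\mathcal D$. A *representation* is a pseudometric $d\le1$ on $\mathcal D$. One example is $\min\{1,\|x-y\|\}$ for suitably scaled feature vectors. Let $d_{\min}$ be the smallest positive value of $d$, or $1$ if there is none.

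A *benchmark* assigns scores to $M\ge2$ models on each dataset, without ties within a dataset. Let $r_x(m)$ be the rank of model $m$ on $x$, divided by $M$. The target is
$$R=\operatorname{avg}_x r_x .$$
On $\mathbb R^M$ we use the normalized norms $|v|_q=(M^{-1}\sum_m|v_m|^q)^{1/q}$.

**Admissible benchmarks.** A benchmark is *admissible* if
$$|r_x-r_y|_2\le d(x,y)\qquad\text{for all }x,y.$$
Since $|r_x-r_y|_2^2=(1-M^{-2})(1-\rho(r_x,r_y))/6$, this says that nearby datasets have high Spearman correlation $\rho$. It is a rank analogue of the Gaussian process hypothesis in [1], which controls mean squared score differences.

**Selectors.** A selector with budget $k$ knows $d$ and $M$, evaluates at most $k$ datasets, and returns $\hat R\in\mathbb R^M$. Each evaluation reveals all $M$ scores. The selector may be randomized and adaptive, and may process the scores in any way.

**Rank preservation.** We consider three losses:
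$$|\hat R-R|_1,\qquad 1-\tau,\qquad \sqrt{1-\rho}.$$
The first is the rank MAE of [1] divided by $M$. In the others, $\tau$ and $\rho$ are the Kendall and Spearman correlations between the leaderboards obtained by sorting $\hat R$ and $R$. Ties are broken by model index.

For the two correlation losses we exclude leaderboards dominated by near-ties. A benchmark is *$\varepsilon$-spread* if every closed interval of length $t$ contains at most $(9t+\varepsilon/100)M$ of the values $R(m)$.

For a given loss, let $k^\star(\varepsilon)$ be the least positive budget for which some selector has expected loss at most $\varepsilon$ on every admissible benchmark. For the correlation losses, only $\varepsilon$-spread benchmarks are considered.

## 4 Dataset selection strategies

Write $Q_j=\min_{1\le|S|\le j}\operatorname{avg}_x d(x,S)$ for the $j$-median cost, with $S\subseteq\mathcal D$.

**Random sampling.** Averaging $k$ independent uniform draws gives mean squared error $\operatorname{avg}_x|r_x-R|_2^2/k$.

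**Fixed subsets.** Farthest-first and greedy optimal design return a subset determined by the representation.

**Clustering with a random correction.** Evaluate an optimal set $S$ of $j$ medians and predict each dataset by its nearest median. Estimate the average residual from $t$ importance samples, drawn with probability proportional to $d(x,S)$. Each reweighted residual has norm at most $Q_j$, so the mean squared error is at most $Q_j^2/t$. This variant of the schemes in [5, 8] reaches accuracy $\varepsilon$ with $\lceil K(\varepsilon)\rceil$ datasets, where
$$K(\varepsilon)=\min_{j\ge1}\{\,j+Q_j^2/\varepsilon^2\,\}.$$

**Balanced selection.** Our strategy replaces the clusters by a linear space of functions on the pool. It reproduces their averages exactly and randomizes the remaining choices. The quantity $N(\varepsilon)$ is defined below.

> **Algorithm 1: Balanced selection**
>
> **Input:** representation $d$, accuracy $\varepsilon$, budget $k\ge210N(\varepsilon)$.
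>
> 1. Compute the probability vector $\pi$ and function space $U$ of Lemma 1.
> 2. Start from the weights $w_x=1/n$.
> 3. Apply the rounding of Lemma 2. It preserves $\sum_xw_xu(x)$ for all $u\in U$ and leaves at most $k$ positive weights.
> 4. Evaluate the remaining datasets and return $\hat R=\sum_xw_xr_x$.

### 4.1 Why balancing helps: the effective size

Suppose the rank vectors lie near an affine subspace $V$. Matching their component in $V$ should cost about $\dim V$ datasets. Sampling the residual should cost its squared average size divided by $\varepsilon^2$. The rank vectors are unknown, so we take the worst configuration that the representation allows:
$$N(\varepsilon)=\max_F\ \min_V\Big\{1+\dim V+\varepsilon^{-2}\big(\operatorname{avg}_x\operatorname{dist}(F(x),V)\big)^2\Big\}.\tag{1}$$
Here $F$ ranges over 1-Lipschitz maps from $(\mathcal D,d)$ to Euclidean space, and $V$ over affine subspaces. Dimension $n$ suffices, and both extrema are attained by compactness.

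Taking $V$ to be the affine hull of the images of $j$ medians gives
$$1\le N(\varepsilon)\le K(\varepsilon)\le\min\{n,1+\varepsilon^{-2}\}.\tag{2}$$

In (1), the subspace is chosen after $F$ is known. We will show that a selector does not need this knowledge, and that no other method of estimation does substantially better in the worst case.

## 5 Results

Throughout, $c$ and $C$ denote positive universal constants, and $\varepsilon\in(0,1]$.

### 5.1 Main results

**Theorem 1 (Optimal budget).** *For every representation $(\mathcal D,d)$, every $\varepsilon$, and every*
$$M\ge \frac{C\log(2n)}{\min(\varepsilon,d_{\min})^2},$$
*each of the three losses satisfies*
$$c\,N(\varepsilon)\le k^\star(\varepsilon)\le C\,N(\varepsilon).$$
*The worst case is over admissible benchmarks, which are also required to be $\varepsilon$-spread for the correlation losses.*

The upper bound follows from a guarantee that needs neither admissibility nor many models.

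**Theorem 2 (Error of balanced selection).** *Let $k\ge210N(\varepsilon)$. Algorithm 1 produces a random probability vector $w$ with at most $k$ positive entries and $\mathbb Ew_x=1/n$. Its law depends only on $d,\varepsilon,k$. For any $M$, any vectors $r_x\in\mathbb R^M$ with average $R$, and any $L$-Lipschitz map $F:\mathcal D\to(\mathbb R^M,|\cdot|_2)$,*
$$\big(\mathbb E|\hat R-R|_2^2\big)^{1/2}\le 35L\varepsilon\sqrt{\frac{N(\varepsilon)}k}+18\sqrt{\frac{\operatorname{avg}_x|r_x-F(x)|_2^2}{k}} .$$

For an admissible benchmark, take $F(x)=r_x$. For a misleading representation, take $F\equiv R$ and $L=0$: the root mean squared error is at most 18 times that of independent uniform sampling. The theorem also covers ranks averaged over folds.

The lower bound has three steps. First, we contract an extremal map in (1) until no direction carries much of its mass. Second, we take its normalized tensor square. For any $k$ datasets, one direction of this square gives a function that vanishes on them and has a large average. Third, we generate model scores from the square and reflect them in that direction. This changes the leaderboard while leaving every observed score intact.

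**Weights are necessary.** Take two groups of identical datasets at distance 1, the smaller forming a fraction $\alpha$ of the pool. Then $N(\varepsilon)\le2$ for all $\varepsilon$. Give the groups opposite rankings of an even number of models. An unweighted subset of size less than $1/(2\alpha)$ gives the smaller group a share of either zero or more than $2\alpha$. Its MAE is therefore at least $\alpha/2$. The unweighted averages used in [1] can thus require an unbounded multiple of the optimal budget.

### 5.2 Farthest-first and other fixed subsets

The first part of the next statement is the ranking version of a classical identity [8, Theorem 1].

**Proposition 3.** *Fix $S\subseteq\mathcal D$ with $|S|=k\ge1$ and $q=\operatorname{avg}_xd(x,S)>0$. If $M\ge C\log(2n)/\min(q,d_{\min})^2$, every estimator based on $S$ has expected MAE at least $cq$ on some admissible benchmark. Algorithm 1 with accuracy $q/\sqrt k$ and budget $420k$ has expected MAE at most $3q/\sqrt k$ on every admissible benchmark.*

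### 5.3 Clustering

**Theorem 4 (The clustering gap).** *If $\mathcal D\subset\mathbb R^p$ and $d(x,y)=\min\{1,\|x-y\|\}$, then*
$$N(\varepsilon)\le K(\varepsilon)\le C\min\{p,\log(2N(\varepsilon))\}\,N(\varepsilon).$$
*For every $p\ge4$ there are such a pool and an $\varepsilon$ with $K(\varepsilon)\ge cp\,N(\varepsilon)$.*

Hence $K$ cannot replace $N$ in Theorem 1, although it does give the right order in fixed dimension.

As an example, take a sufficiently fine grid in $[0,1]^p$, with $p$ fixed and many models. Here $Q_j\asymp j^{-1/p}$ in the relevant range, and we recover the classical order $\varepsilon^{-2p/(p+2)}$ for the optimal budget. Every fixed subset needs $\Omega(\varepsilon^{-p})$ datasets, whereas random sampling needs $O(\varepsilon^{-2})$. For $p\ge3$, farthest-first is therefore worse than random sampling in the worst case, despite its coverage guarantee.

## 6 Conclusions and discussion

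For Lipschitz rankings of many models, the effective size measures how far a representation allows a benchmark to be reduced. It depends only on distances between datasets, so it can be assessed before any evaluation. A balanced, weighted random subset attains it up to a constant factor, and adaptive evaluation cannot improve its order.

The theorem concerns the worst admissible benchmark, and a particular benchmark may be easier. Its constants are too large to decide between five and ten datasets in practice. The optimal budget for few models, and the optimal budget under equal weights, remain open here.

## References

[1] R. Gusev, A. Zaytsev. Benchmarking on tasks that matter: dataset selection for preserving model rankings. KDD 2026. arXiv:2606.27997.

[2] A. Smola. Submodular benchmark selection. arXiv:2605.02209.

[3] S. Bowyer, A. Locatelli, K. Cao. Efficient benchmarking is just feature selection and multiple regression. arXiv:2605.25773.

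[4] O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. ICLR 2018.

[5] K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. arXiv:2402.17327.

[6] N. S. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.

[7] S. Heinrich, A. Hinrichs. On the randomized complexity of Banach space valued integration. arXiv:1312.3290.

[8] S. Dereich, T. Müller-Gronbach, K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240.

[9] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.

[10] J. Vybíral. A variant of Schur's product theorem and its applications. Adv. Math., 2020.

[11] D. Krieg, J. Vybíral. New lower bounds for the integration of periodic functions. arXiv:2302.02639.

[12] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

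[13] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.

[14] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. Biometrika, 2004.

[15] N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.

[16] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[17] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

[19] P. Diaconis, R. L. Graham. Spearman's footrule as a measure of disarray. JRSS B, 1977.

## A Proofs of the statements in Section 5

### A.1 Notation and preliminary remarks

We abbreviate $N=N(\varepsilon)$. The norm $\|\cdot\|$ is Euclidean, and is the Frobenius norm on matrices. We use three published facts.

- A continuous concave–convex function on a product of compact convex sets has a saddle point [17].
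- The empirical distribution function of $M$ independent samples is uniformly within $b$ of the true one, except with probability $2e^{-2Mb^2}$ [18].
- If two permutations have $I$ discordant pairs, their $\ell_1$ distance lies in $[I,2I]$ [19].

Let $\operatorname{pos}(v)$ be the vector of positions obtained by sorting $v$, divided by $M$. Put $\Delta=\operatorname{pos}(\hat R)-\operatorname{pos}(R)$. We have $1-\tau=4I/(M(M-1))$ and $1-\rho=6|\Delta|_2^2/(1-M^{-2})$. Hence both correlation losses satisfy
$$2|\Delta|_1\le\text{loss}\le8|\Delta|_2.\tag{3}$$

For a Euclidean-valued map $G$ on $\mathcal D$, define
$$\Sigma_G=\operatorname{avg}_x\frac{G(x)G(x)^\top}{\|G(x)\|}.$$
Here and below, such quotients are zero when $G(x)=0$. If $P$ projects onto a linear subspace $V$, then
$$\operatorname{avg}_x\frac{\operatorname{dist}(G(x),V)^2}{\|G(x)\|}=\operatorname{tr}\big((I-P)\Sigma_G\big)\ge\operatorname{avg}_x\|G(x)\|-\dim V\,\|\Sigma_G\|_{\rm op}.\tag{4}$$

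For a positive probability vector $\pi$, write $\|f\|_\pi^2=\sum_x\|f(x)\|^2/(n^2\pi_x)$.

### A.2 Preliminary lemmas

**Lemma 1 (One function space for all Lipschitz maps).** *There are a probability vector $\pi$ with $\pi_x\ge1/(2n)$, and a space $U\subseteq\mathbb R^{\mathcal D}$ containing the constants with $\dim U\le8N+1$, such that the following holds. Every 1-Lipschitz Euclidean-valued map can be written as $F_0+\Xi$, where all coordinates of $F_0$ belong to $U$ and $\|\Xi\|_\pi^2\le8N\varepsilon^2$.*

*Proof.* Fix $x_0$. Since $U$ will contain the constants, it suffices to treat maps with $F(x_0)=0$. Their Gram matrices form the compact convex set
$$\mathcal Z=\{Z\succeq0:\ Z_{x_0x_0}=0,\ \ Z_{xx}+Z_{yy}-2Z_{xy}\le d(x,y)^2\}.$$
For a probability vector $\pi\ge1/(2n)$, put $\Lambda=\varepsilon^2n^2\operatorname{diag}(\pi)$ and $A_Z=\Lambda^{-1/2}Z\Lambda^{-1/2}$. Define
$$J(Z,\pi)=\operatorname{tr}Z(Z+\Lambda)^{-1}=n-\operatorname{tr}\Lambda(Z+\Lambda)^{-1}=\sum_i\frac{\lambda_i}{1+\lambda_i},$$
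where $\lambda_i$ are the eigenvalues of $A_Z$. Matrix inversion is operator convex. The first expression is therefore convex in $\pi$, and the second is concave in $Z$.

Fix $Z$ and a corresponding map $F$. Let $V$ minimize (1) for $F$, let $V'$ be its linear span, and put $s_x=\operatorname{dist}(F(x),V')$. Choose
$$\pi_x=\frac1{2n}+\frac{s_x}{2\sum_ys_y},$$
or the uniform vector if all $s_x$ vanish. The nonzero $\lambda_i$ are those of $\sum_xF(x)F(x)^\top/\Lambda_{xx}$. After removing the largest $\dim V'$ of them, the rest sum to at most $\sum_xs_x^2/\Lambda_{xx}$. Thus
$$J(Z,\pi)\le\dim V'+2\varepsilon^{-2}(\operatorname{avg}_xs_x)^2\le2N.$$
The saddle value $J^\star$ is consequently at most $2N$. Fix $\pi$ with $J(Z,\pi)\le J^\star$ for all $Z$.

For every $Z$,
$$\min_{0\preceq Y\preceq I}\{\operatorname{tr}Y+\operatorname{tr}(I-Y)A_Z\}=\sum_i\min(1,\lambda_i)\le2J^\star.$$
The expression in braces is affine in each variable, so a single $Y$ achieves this bound for all $Z$. Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue at least $1/2$. Then $\Pi\preceq2Y$ and $I-\Pi\preceq2(I-Y)$, giving
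$$\operatorname{rank}\Pi+\operatorname{tr}(I-\Pi)A_Z\le4J^\star\le8N.\tag{5}$$

Let $U$ be spanned by the constants and the range of $\Lambda^{1/2}\Pi$. View $F$ as a matrix with rows $F(x)$, and set $\Xi=\Lambda^{1/2}(I-\Pi)\Lambda^{-1/2}F$. The columns of $F-\Xi$ lie in $U$, and $\|\Xi\|_\pi^2=\varepsilon^2\operatorname{tr}(I-\Pi)A_Z$. ∎

The rows of $F-\Xi$ span at most $\operatorname{rank}\Pi$ dimensions, and $\operatorname{avg}_x\|\Xi(x)\|\le\|\Xi\|_\pi$ by Cauchy–Schwarz. So (5) also gives
$$J^\star/2\le N\le1+4J^\star.$$
This is the approximation of $N$ by a convex program mentioned in the abstract.

**Lemma 2 (Balanced rounding).** *Let $\pi$ be a positive probability vector, let $U$ contain the constants, and let $k\ge19(\dim U+2)$. There is a random probability vector $w$ with at most $k$ positive entries such that $\mathbb Ew_x=1/n$, such that $\sum_xw_xu(x)=\operatorname{avg}_xu(x)$ for all $u\in U$, and such that*
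$$\operatorname{Var}\Big(\sum_xw_xf(x)\Big)\le\frac{152}k\|f\|_\pi^2\qquad\text{for all }f\in\mathbb R^{\mathcal D}.$$

*Proof.* Start from $w_x=1/n$. We keep $y_x=n\pi_xw_x$ summing to one. Put $m_j=(7/8)^jn$, and perform round $j=0,1,\dots$ as long as $m_j>k$. At the start of round $j$, the support size $s$ is at most $m_j$. If $s\le m_{j+1}$, do nothing.

Otherwise, let $B$ consist of the support points with $y_x\le2/s$. Its size $\ell$ satisfies $\ell\ge s/2>7k/16$. We construct a random $\gamma\in[-1,1]^B$ subject to
$$\sum_B\gamma_x=0,\qquad\sum_By_x\gamma_x=0,\qquad\sum_Bw_xu(x)\gamma_x=0\quad(u\in U).$$
These are at most $\dim U+2\le\ell/8$ constraints.

Start at $\gamma=0$, and continue while more than $\ell/4$ coordinates are free, meaning in $(-1,1)$. Take an orthonormal basis $v_1,\dots,v_t$ of the directions that are supported on free coordinates and satisfy the constraints. Then $t\ge\ell/8$. Let $a_i^+$ and $a_i^-$ be the largest feasible steps along $v_i$ and $-v_i$. Choose $i$ with probability $\theta/(a_i^+a_i^-)$, where $\theta$ normalizes. Move by $a_i^+v_i$ or $-a_i^-v_i$, with probabilities making the mean zero. Every step freezes a coordinate.

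A step has conditional covariance $\theta\sum_iv_iv_i^\top\preceq\theta I$, with trace at least $\theta\ell/8$. Since $\|\gamma\|^2\le\ell$, the expected sum of the $\theta$'s is at most 8. The final vector therefore has mean zero and covariance at most $8I$.

At most $\ell/4$ of its coordinates are free, and its coordinates sum to zero. So at least $\ell/4\ge s/8$ of them equal $-1$. Replace $w_x$ by $w_x(1+\gamma_x)$ on $B$. This preserves all required sums and reduces the support to at most $m_{j+1}$.

The weights form a martingale. In round $j$, the conditional variance of $\sum_xw_xf(x)$ is at most
$$8\sum_Bw_x^2f(x)^2\le\frac{16}s\sum_x\frac{w_xf(x)^2}{n\pi_x}\le\frac{19}{m_j}\sum_x\frac{w_xf(x)^2}{n\pi_x}.$$
The last expression has expectation $19\|f\|_\pi^2/m_j$. Finally, $\sum_{j:m_j>k}1/m_j\le8/k$. ∎

**Lemma 3 (Flattening by a contraction).** *For every Euclidean-valued map $F$ on $\mathcal D$ and every $\delta>0$, there are a linear contraction $A$ and a subspace $V$ such that $G=AF$ and $W=\operatorname{avg}_x\|G(x)\|$ satisfy*
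$$\Sigma_G\preceq\delta I,\qquad\dim V\le W/\delta,\qquad\operatorname{avg}_x\operatorname{dist}(F(x),V)\le W.$$

*Proof.* Minimize
$$\operatorname{avg}_x\|AF(x)\|-\delta\log|\det A|$$
over invertible contractions. The sublevel sets are compact, so a minimizer exists. For a unit vector $v$, the derivative of this objective along $(I+tvv^\top)A$ at $t=0$ is $v^\top\Sigma_Gv-\delta$. Small negative $t$ is always feasible, so $\Sigma_G\preceq\delta I$.

If $v$ is a left singular vector of $A$ with singular value below one, small positive $t$ is feasible too. Then $v^\top\Sigma_Gv=\delta$. Since $\operatorname{tr}\Sigma_G=W$, there are at most $W/\delta$ such singular values. Let $V$ be the span of their right singular vectors. All other singular values equal one, so $\operatorname{dist}(F(x),V)\le\|AF(x)\|$. ∎

**Lemma 4 (A direction hidden from each subset).** *Let $G$ be 1-Lipschitz, with $\|G(x)\|\le1$, $\Sigma_G\preceq\delta I$ and $W=\operatorname{avg}_x\|G(x)\|$. There is a 1-Lipschitz map $\Theta$ from $\mathcal D$ to a Euclidean unit sphere with the following property. For every $S$ with $|S|\le k$, some unit vector $e_S$ makes $h_S(x)=\langle\Theta(x),e_S\rangle$ nonnegative on $\mathcal D$ and zero on $S$, with*
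$$\operatorname{avg}_xh_S(x)\ge\frac{W-k\delta}{2\sqrt{k+1}}.$$

*Proof.* For $\|v\|\le1$, define the unit vector
$$T(v)=\Big(\frac{vv^\top}{2\|v\|},\ \frac{\|v\|}2,\ \sqrt{1-\|v\|^2/2}\Big).$$
Let $v,v'$ have norms $s,t$ and angle $\omega$. The last component is a $2^{-1/2}$-Lipschitz function of the norm. Hence
$$\begin{aligned}\|T(v)-T(v')\|^2&\le\tfrac14(s^2+t^2-2st\cos^2\omega)+\tfrac34(s-t)^2\\&=(s-t)^2+\tfrac12st(1-\cos^2\omega)\\&\le(s-t)^2+2st(1-\cos\omega)=\|v-v'\|^2.\end{aligned}$$

Set $\Theta=T\circ G$. Let $P$ project onto $V_S=\operatorname{span}\{G(x):x\in S\}$, and put $e_S=(-P,1,0)/\sqrt{1+\dim V_S}$. Then
$$h_S(x)=\frac{\operatorname{dist}(G(x),V_S)^2}{2\|G(x)\|\sqrt{1+\dim V_S}}.$$
This is nonnegative and vanishes on $S$. Inequality (4) bounds its average. ∎

**Lemma 5 (Hidden directions change the leaderboard).** *Let $\Theta$ be a 1-Lipschitz map from $\mathcal D$ to a Euclidean unit sphere, and let $a>0$. Fix a selector. Suppose that for each set $S$ it can evaluate, there is a unit vector $e_S$ such that $h_S=\langle\Theta,e_S\rangle$ is nonnegative, vanishes on $S$, and has average at least $a$.*

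*If $M\ge C\log(2n)/\min(a,\varepsilon,d_{\min})^2$, then for each of the three losses there is an admissible $\varepsilon$-spread benchmark with expected loss at least $10^{-6}a$.*

*Proof.* **A random benchmark.** Independently for each model, draw $u_m$ with Laplace density $\lambda(u)=e^{-|u|}/2$ and an independent standard Gaussian vector $z_m$. With lower scores better, define
$$f_{m,x}=u_m+\langle z_m,\Theta(x)\rangle.$$
All scores have the same distribution function $\Phi$, with density $\varphi\le1/2$, mean zero and variance 3.

A standard normal $\zeta$ satisfies $\mathbb Ee^{|\zeta|}<3$, and hence $\mathbb Ee^{-|\zeta|}>1/3$. Since $\log\lambda$ is 1-Lipschitz,
$$\tfrac13e^{-|t|}\le\frac{\varphi(u+t)}{\lambda(u)}\le3e^{|t|}.\tag{6}$$

Put $\psi_m=\operatorname{avg}_x\Phi(f_{m,x})$ and $B_m=\operatorname{avg}_xe^{|\langle z_m,\Theta(x)\rangle|}$. Given $z_m$, the map $u_m\mapsto\psi_m$ is an increasing bijection onto $(0,1)$. By (6) and Jensen's inequality, its derivative divided by $\lambda(u_m)$ lies in $[1/(3B_m),3B_m]$. The conditional density of $\psi_m$ lies in the same interval. Since $\mathbb EB_m<3$, the distribution function $H$ of $\psi_m$ satisfies
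$$1/9\le H'\le9\quad\text{on }(0,1).\tag{7}$$

**Admissibility.** Let $b=\min(a,\varepsilon,d_{\min})/(3\cdot10^6)$. Call $(u,z)$ *good* if the following hold.

1. For every $x$, the empirical distribution function of $(f_{m,x})_m$ is uniformly within $b$ of $\Phi$.
2. The empirical distribution function of $(\psi_m)_m$ is uniformly within $b$ of $H$.
3. For all $x,y$, we have $M^{-1}\sum_m(f_{m,x}-f_{m,y})^2\le2d(x,y)^2$.

By [18] and the bound $\Pr(\chi_M^2\ge2M)\le e^{-M/8}$, the failure probability is at most $2(n+1)e^{-2Mb^2}+n^2e^{-M/8}$. This is at most $1/8$ for large enough $C$.

For a good pair, $|r_x(m)-\Phi(f_{m,x})|\le b$. Consequently, when $d(x,y)>0$,
$$|r_x-r_y|_2\le d(x,y)/\sqrt2+2b\le d(x,y).$$
When $d(x,y)=0$, the scores coincide. So the benchmark is admissible.

Conditions 1 and 2, together with (7), also give
$$|R(m)-\psi_m|\le b,\qquad|\operatorname{pos}(R)(m)-H(\psi_m)|\le19b.\tag{8}$$
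An interval of length $t$ contains a fraction at most $9(t+2b)+2b$ of the mean ranks. So the benchmark is $\varepsilon$-spread.

**An indistinguishable benchmark.** Extend the selector to all score tables if necessary, using only sets it can evaluate. Fix its random seed, and let $S$ be the set it evaluates. Define
$$\xi_m=\langle z_m,e_S\rangle,\qquad z_m'=z_m-2\xi_me_S.$$
Primes denote quantities computed from $(u,z')$. We have $f'_{m,x}=f_{m,x}-2\xi_mh_S(x)$. The scores on $S$ are unchanged, so the selector runs identically on both benchmarks.

For a fixed $S_0$, the event $\{S=S_0\}$ depends only on the scores on $S_0$. These are functions of $u$ and of the components of the $z_m$ orthogonal to $e_{S_0}$. Conditional on this event and on those variables, the $\xi_m$ are independent standard normals. In particular, $(u,z')$ has the same law as $(u,z)$.

Since $\Pr(|\zeta|\ge1/2)>0.6$, Hoeffding's inequality shows that at least half of the $\xi_m$ satisfy $|\xi_m|\ge1/2$, except with probability $1/8$. Thus, with probability at least $1/2$, this holds and both benchmarks are good. We work on this event.

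**Separation.** Fix $x$. By Chebyshev's inequality and condition 1, a fraction at most $3/16+2b\le1/4$ of the models have $|f_{m,x}|>4$. At least a quarter therefore have both $|f_{m,x}|\le4$ and $|\xi_m|\ge1/2$. By (6), $\varphi\ge e^{-5}/6$ on $[-5,5]$. Since $0\le h_S(x)\le1$, each such model satisfies
$$|\Phi(f_{m,x})-\Phi(f'_{m,x})|\ge e^{-5}h_S(x)/6.$$

For fixed $m$, these differences have the same sign for all $x$, because $h_S\ge0$. They do not cancel when averaged, and so
$$|\psi-\psi'|_1\ge e^{-5}a/24\ge a/4000.$$
By (7) and (8),
$$|R-R'|_1\ge\frac a{4000}-2b,\qquad|\operatorname{pos}(R)-\operatorname{pos}(R')|_1\ge\frac a{36000}-38b.$$
Both bounds exceed $10^{-5}a$.

The selector returns the same answer on both benchmarks. By the triangle inequality and (3), its two losses sum to at least $10^{-5}a$. Equality of the two laws now gives
$$\mathbb E[\text{loss}\cdot\mathbf 1_{\rm good}]\ge10^{-5}a/4.$$
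Goodness does not depend on the seed. Averaging over the seed therefore yields a good benchmark with the claimed expected loss. ∎

### A.3 Proof of Theorem 2

Take $\pi$ and $U$ from Lemma 1. Lemma 2 applies because $19(8N+3)\le210N$.

Use $|\cdot|_2$ as the Euclidean norm on $\mathbb R^M$. By scaling Lemma 1, we can write $F=F_0+\Xi$ with $\|\Xi\|_\pi\le L\varepsilon\sqrt{8N}$. The weights average $F_0$ exactly. Summing the variance bound of Lemma 2 over coordinates gives
$$\big(\mathbb E|\hat R-R|_2^2\big)^{1/2}\le\sqrt{152/k}\,\big(\|\Xi\|_\pi+\|r-F\|_\pi\big).$$
Since $\pi_x\ge1/(2n)$, we have $\|r-F\|_\pi^2\le2\operatorname{avg}_x|r_x-F(x)|_2^2$. The claim follows from $\sqrt{1216}<35$ and $\sqrt{304}<18$. ∎

### A.4 Proof of Theorem 1

**Upper bound.** With $k=\lceil7000^2N\rceil$, Theorem 2 gives $\mathbb E|\hat R-R|_2\le\varepsilon/200$. This settles MAE.

Now suppose the benchmark is $\varepsilon$-spread. Write $R_{(i)}$ and $\hat R_{(i)}$ for the sorted values. Let model $m$ have true position $i$ and estimated position $j$. The closed interval between $R_{(i)}$ and $R_{(j)}$ contains more than $|i-j|$ mean ranks. Hence
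$$\frac{|i-j|}M\le9|R_{(i)}-R_{(j)}|+\frac\varepsilon{100}\le9|R(m)-\hat R(m)|+9|\hat R_{(j)}-R_{(j)}|+\frac\varepsilon{100}.$$
Sorting two vectors does not increase their Euclidean distance, so $|\Delta|_2\le18|\hat R-R|_2+\varepsilon/100$. By (3), either expected correlation loss is at most $0.8\varepsilon$.

**Lower bound.** Suppose a selector with budget $k\ge1$ has worst-case expected loss at most $\varepsilon$. Take $F$ attaining (1), translated so that one of its values is zero. Then $\|F(x)\|\le1$ for all $x$.

Apply Lemma 3 with $\delta=\varepsilon/\sqrt k$, and apply Lemma 4 to the resulting $G$. Put
$$a=\frac{W-\varepsilon\sqrt k}{2\sqrt{k+1}}.$$
If $a>10^6\varepsilon$, our assumption on $M$ lets us apply Lemma 5, which contradicts the selector's guarantee. Hence $a\le10^6\varepsilon$, and $W\le3\cdot10^6\varepsilon\sqrt k$. Using the subspace of Lemma 3 in (1),
$$N\le1+\frac W\delta+\frac{W^2}{\varepsilon^2}\le10^{13}k.\qquad∎$$

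### A.5 Proof of Proposition 3

Take $\Theta(x)=(\sin d(x,S),\cos d(x,S))$ and $e_S=(1,0)$. Lemma 5, with $a=q/2$ and $\varepsilon=1$, gives the lower bound.

For the upper bound, (2) gives $N(q/\sqrt k)\le2k$. Apply Theorem 2 and note that $35\sqrt{2/420}<3$. ∎

### A.6 Euclidean specialization: proof of Theorem 4

The first inequality is (2). For the second, we construct a Lipschitz map that is hard to approximate by a subspace whenever the pool is hard to cluster.

**Maps at one scale.** Put $\beta=\min\{\pi\sqrt p,\sqrt{2\ln(16N)}\}\ge2$, where $\pi$ now denotes the usual constant. For each $t>0$ there is a $(\beta/t)$-Lipschitz map $\chi_t$ from $\mathbb R^p$ to a Hilbert unit sphere such that
$$|\langle\chi_t(x),\chi_t(y)\rangle|\le\frac1{16N}\qquad\text{whenever }\|x-y\|\ge t.$$

If $\beta=\sqrt{2\ln(16N)}$, use the feature map of the kernel $\exp(-\beta^2\|x-y\|^2/(2t^2))$. Otherwise use the $L_2$-normalized function $v\mapsto\prod_i\cos(\beta(v_i-x_i)/t)$, supported on $\|v-x\|_\infty\le t/(2\sqrt p)$. Its partial derivatives are orthogonal and have norm $\beta/t$. The supports are essentially disjoint when $\|x-y\|\ge t$.

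**Local radii.** Set $\delta=\beta\varepsilon/\sqrt N$. If $\delta>1$, then $K\le1+\varepsilon^{-2}\le1+\beta^2$ and we are done. Otherwise define $h(x)\in[\delta,2]$ by
$$\operatorname{avg}_y\,(h(x)-d(x,y))_+=\delta.$$
The triangle inequality shows that $h$ is 1-Lipschitz. Write $\bar h=\operatorname{avg}_xh(x)$.

Scan the datasets in increasing order of $h$. Keep $x$ if it is farther than $2h(x)$ from every point kept so far. The resulting set $S$ has $\operatorname{avg}_xd(x,S)\le2\bar h$, and the open balls $B(s,h(s))$, $s\in S$, are disjoint. Since $h(s)-d(s,y)\le h(y)$, each ball contributes at least $\delta$ to $\bar h$. Thus $|S|\le\bar h/\delta$, and
$$K\le\bar h/\delta+4\bar h^2/\varepsilon^2.\tag{9}$$

**Combining the scales.** For $t\in\{1,\frac12,\frac14,\dots\}$, let $\theta_t(h)=(\min\{h-2t,8t-h\})_+$. Define
$$G(x)=\bigoplus_t\theta_t(h(x))\,\chi_t(x).$$
At most two summands are nonzero. Each has norm at most $3h(x)/5$, and the one with $3t\le h(x)<6t$ has norm at least $h(x)/3$. Hence $h(x)/3\le\|G(x)\|\le h(x)$.

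Between $x$ and $y$, each summand changes by at most
$$d(x,y)+3t\min\{2,\beta\|x-y\|/t\}\le(1+3\beta)\,d(x,y).$$
At most four summands change, so $G$ is $7\beta$-Lipschitz.

The nonzero eigenvalues of $\Sigma_G$ are those of the matrix with entries $\langle G(x),G(y)\rangle/(n\|G(x)\|)$. We bound its absolute row sums. The points $y$ with $d(x,y)<h(x)/2$ form a fraction at most $2\delta/h(x)$ of the pool and have $\|G(y)\|\le3h(x)/2$. Every other $y$ is farther from $x$ than every scale $t$ active at $x$. For those points, $|\langle G(x),G(y)\rangle|\le\|G(x)\|\|G(y)\|/(16N)$. Therefore
$$\|\Sigma_G\|_{\rm op}\le3\delta+\bar h/(16N).$$

Apply (1) to $G/(7\beta)$ and take a linear span. This gives a subspace $V$ with $\dim V\le N$ and $\operatorname{avg}_x\operatorname{dist}(G(x),V)\le7\beta\varepsilon\sqrt N=7N\delta$. Since $\operatorname{dist}(G(x),V)\le\|G(x)\|$, inequality (4) yields
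$$7N\delta\ge\bar h/3-3N\delta-\bar h/16.$$
Thus $\bar h\le40N\delta$, and (9) gives $K\le(40+6400\beta^2)N$.

**Sharpness.** Take $\mathcal D=p^{-1/2}\{0,1\}^p$ and $\varepsilon=2^{-p/4}$. The entropy bound for binomial coefficients gives $\sum_{i\le p/25}\binom pi\le2^{p/4}$. For $p\ge4$, any $j\le2^{p/2}$ centers therefore leave at least half of the pool at distance greater than $1/5$. So $Q_j\ge1/10$ for these $j$, and
$$K\ge2^{p/2}/100.$$

Let $F$ be 1-Lipschitz, with Walsh coefficients $\hat F(T)$ for $T\subseteq\{1,\dots,p\}$. Write $x^{(i)}$ for $x$ with coordinate $i$ flipped. Parseval's identity gives
$$\sum_T|T|\,\|\hat F(T)\|^2=\frac14\sum_{i=1}^p\operatorname{avg}_x\|F(x)-F(x^{(i)})\|^2\le\frac14.$$
Take $V=\hat F(\emptyset)+\operatorname{span}\{\hat F(T):1\le|T|\le p/25\}$. Then $1+\dim V\le2^{p/4}$ and $\operatorname{avg}_x\operatorname{dist}(F(x),V)^2\le25/(4p)$. Consequently
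$$N\le2^{p/4}+\frac{25}{4p}\,2^{p/2}\le\frac Cp\,2^{p/2},$$
which proves $K\ge cpN$. ∎
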